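# Top-k Sparsification with Memory Overfits in Over-the-Air Federated Meta-Learning: Tight Convergence-Generalization Trade-Offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated pre-training relies on sparsified updates, and a memory of the untransmitted entries is known to keep the cost in convergence small. This paper shows that the memory protects generalization far less. We study the over-the-air meta-learning protocol of Wen, Xing and Simeone with $n$ devices, $T$ rounds, learning rate $\eta$ and sparsification rate $\lambda$. We construct smooth convex losses on which top-$k$ sparsification has meta-generalization error $\Omega(\min\{1,\eta^3T/\lambda^2\})-O(1/n)$, while the unsparsified protocol has error $O(1/n)$. Dimension $O(\lambda^{-1}n\log^2n)$ suffices. For convex per-task losses we prove a matching dimension-free upper bound. Consequently, top-$k$ needs $\Theta(\lambda^{-1}\epsilon^{-2})$ rounds to both converge and generalize to accuracy $\epsilon$, whereas random selection needs only $O(\lambda^{-1}\epsilon^{-3/2})$.

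## I. Introduction

A pre-trained model is useful if it can be fine-tuned on tasks that played no part in its training. When pre-training is federated over a wireless network, one should therefore ask how the communication scheme affects performance on new devices.

Wen, Xing and Simeone [1] raised this question for *Air-meta-pFL*, a personalized federated learning protocol based on model-agnostic meta-learning [2], [3]. Each device transmits $k$ of the $d$ entries of its update and keeps the rest in a memory. Their analysis points to a trade-off, in which communication impairments slow convergence but can improve generalization.

The rate $\lambda=k/d$ enters both of their bounds through a memory constant of order $\lambda^{-2}$. In the convergence bound it produces a term of order $\eta^2/\lambda^2$. In the generalization bound it appears inside a logarithm that multiplies $d/n$, and that bound diverges as the channel noise vanishes.

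One might expect a much better generalization bound, at least for smooth convex losses. There, gradient descent has error $O(\eta T/n)$ in every dimension, without any noise [4], and the memory eventually delivers what sparsification withholds. This paper determines how far that expectation holds. The optimal dimension-free bound has a second term, $\eta^3T/\lambda^2$, which no number of devices can reduce.

### A. Related Works

Sparsification with memory was analyzed in [5], [6] through a contraction property shared by top-$k$ and random-$k$ selection. Reference [6] argued that memory may also restore generalization, since the iterates stay near the span of the gradients. Stability under random sparsification was studied in [7]. Recent work relates compression to sharper minima [8] and bounds the generalization error caused by rounding [9]. We know of no earlier generalization lower bound for top-$k$ with memory.

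For smooth convex losses, the rate $\eta T/n$ of gradient descent is tight [10]. Empirical minimizers that overfit were constructed in [11], [12], and gradient descent can reach them when the loss is non-smooth [13].

The closest result is due to Schliserman, Vansover-Hager and Koren [14]. They show that sharpness-aware methods, which evaluate gradients at distance $r$ from the iterate, can have population risk $\Omega(\eta^2r^2T)$ on smooth convex losses. Their instance for sharpness-aware gradient descent has dimension exponential in $n$. A memory also displaces the evaluation point, with $r\approx\eta/\lambda$, and in this notation our bound reads $\Omega(\eta r^2T)$.

We borrow three ideas: the overfitting term of Feldman [12], the shallow encoders of Gál et al. [15], and the observation that fluctuating iterates drift toward flatter regions [16].

### B. Contributions

1. We show that top-$k$ with memory overfits on smooth convex losses, for every fine-tuning step size in $[0,1]$. The main new idea is that the *order* in which coordinates are transmitted can be made to compute an error-correcting encoding of the training set.
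2. We prove a matching upper bound for convex per-task losses, valid for every $k$-contraction.
3. We derive the number of rounds that top-$k$ needs to converge and generalize, and show that random selection needs polynomially fewer.

Section II gives the model. Sections III and IV treat convergence and generalization, Section V combines them, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries and System Model

### A. Preliminaries

Device $i\in[n]$ holds data $\mathcal D_i$ drawn from a distribution $\mu_i$, and the $\mu_i$ are i.i.d. from a task distribution $\tau$. Let $f_i^{\rm tr}$ and $f_i^{\rm va}$ be the averages of a loss $\ell(\cdot;z)$ over the training and validation parts of $\mathcal D_i$. With fine-tuning step size $\alpha$, the *per-task loss* is
$$L_i(\theta)=f_i^{\rm va}\big(\theta-\alpha\nabla f_i^{\rm tr}(\theta)\big).$$
The meta-training loss is $\hat F=\frac1n\sum_iL_i$, and the meta-test loss is $\bar F=\mathbb E[L_i]$. The choice $\alpha=0$ gives conventional federated learning.

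As in [1], performance is measured by the *stationary convergence error* and the *meta-generalization error*,
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\hat F(\theta^{(t)})\|^2,\qquad \Delta_\tau=\mathbb E\big[\bar F(\theta^{(T)})-\hat F(\theta^{(T)})\big].$$

### B. Communication Model

We take one local step and full participation, as in the generalization experiments of [1]. We also take full local batches and unit channel magnitudes. Starting from $\theta^{(0)}=m_i^{(0)}=0$, round $t\ge1$ of Air-meta-pFL is
$$\begin{aligned}
g_i^{(t)}&=\mathrm{Comp}_k\big(m_i^{(t-1)}+\eta\nabla L_i(\theta^{(t-1)})\big),\\
m_i^{(t)}&=m_i^{(t-1)}+\eta\nabla L_i(\theta^{(t-1)})-g_i^{(t)},\\
\theta^{(t)}&=\theta^{(t-1)}-\tfrac1n\textstyle\sum_ig_i^{(t)}-\xi^{(t)}.
\end{aligned}\tag{1}$$
The operator $\mathrm{Comp}_k$ is a *$k$-contraction*, meaning $\mathbb E\|x-\mathrm{Comp}_k(x)\|^2\le(1-\lambda)\|x\|^2$. *Top-$k$* keeps the $k$ largest magnitudes, with ties broken by index. *Random-$k$* keeps a fresh uniformly random set of $k$ entries. The *dense protocol* keeps all entries.

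The server's estimation errors $\xi^{(t)}\sim\mathcal N(0,\varsigma^2I)$ are independent of each other and of all other randomness. With $M$ channel uses, power $P$ and estimator variance $v$, the model of [1] gives $\varsigma^2=\eta^2v/(n^2\rho)$, where $\rho$ is the power scaling factor. For gradients of norm at most one, Lemma A.1 shows that $\rho=\lambda^2MP/4$ meets the power constraint. Hence $\varsigma\to0$ as $d$ grows with $\lambda$, $M/d$ and the signal-to-noise ratio (SNR) $P/v$ fixed.

## III. Convergence Analysis

### A. Assumptions

**Assumption 1 (Smooth Convex Per-Task Losses).** Every $L_i$ is convex, 1-Lipschitz and 1-smooth.

**Assumption 2 (Bounded Initial Gap).** $\hat F(0)-\inf\hat F\le1$.

### B. Convergence with a Constant Learning Rate

The following bound is standard [1], [6] and serves as a benchmark.

**Proposition III.1 (Convergence).** Under Assumptions 1 and 2, for $\eta\le1$ and any $k$-contraction,
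$$\mathcal E_T\le\underbrace{\frac4{\eta T}}_{\text{Initialization}}+\underbrace{\frac{16\eta^2}{\lambda^2}}_{\text{Sparsification}}+\underbrace{\frac{2d\varsigma^2}{\eta}}_{\text{Estimation}}.\tag{2}$$

*Proof:* See Appendix B.

## IV. Generalization Analysis

### A. Assumptions

The lower bound uses only instances of the following benign kind.

**Definition IV.1 (Regular Instance).** An instance is *regular* if the sample space is finite, every $\mu_i$ is a point mass, and for all $z,z'$:

- $\ell(\cdot;z)$ is convex, 1-Lipschitz and 1-smooth, with bounded third derivative;
- $\ell(0;z)-\inf\ell(\cdot;z)\le1$;
- $|\ell(\theta;z)-\ell(\theta;z')|\le1$ for every $\theta$.

Regular instances meet the smoothness, variance, heterogeneity and sub-Gaussian conditions of [1]. They have no mini-batch noise. For $\alpha=0$ they also satisfy Assumptions 1 and 2.

### B. Lower Bound

**Theorem IV.1 (Overfitting of Top-$k$ with Memory).** There are absolute constants $c,C>0$, and for each $n\ge2$ an integer $k_0\le Cn\log^2n$, with the following property. Let $k$ be a multiple of $k_0$, and suppose that
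$$\lambda\le1/16,\qquad \alpha\in[0,1],\qquad \min\{\eta,\lambda\}\,T\ge C.$$
Then there are a regular instance and a number $\varsigma_0>0$, depending only on $(n,T,\eta,\lambda,\alpha)$, such that for all $\varsigma\le\varsigma_0$ the top-$k$ protocol has
$$\Delta_\tau\ge c\min\Big\{1,\frac{\eta^3T}{\lambda^2}\Big\}-\frac Cn.\tag{3}$$
On the same instance, the dense protocol has $|\Delta_\tau|\le C/n$.

*Proof:* See Appendix C.

**Remark IV.1.** The proof has three stages.

1. Half of the devices have gradients with nearly equal magnitudes on almost all coordinates. Top-$k$ then acts as a bank of comparators. During its first pass over the coordinates it computes a codeword $u_S$ of the set $S$ of labels held by the devices.
2. The memory repeats this transmission order in every later pass, so the model oscillates along $u_S$ with amplitude of order $\eta/\lambda$.
3. A convex loss converts the oscillation into a steady drift. The drift ends at a point that is costly for every unseen label and for no seen label.

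The theorem limits improvements of the generalization bound in [1, Sec. V] in three ways.

- The learning rate $\eta\asymp(\lambda^2/T)^{1/3}$ balances the first two terms of (2). At this rate the error is bounded below by a constant for all large $n$.
- For fixed $\lambda$, constant error occurs at $d=O(n\log^2n)$. So even for convex losses, a bound that holds for all learning rates and noise levels must be vacuous once $d/n$ exceeds a logarithmic factor.
- Since $\varsigma_0$ does not depend on $k$, inequality (3) holds at every fixed SNR once the model is large enough.

### C. Matching Upper Bound

**Theorem IV.2 (Dimension-Free Generalization).** Let Assumption 1 hold, with $\eta\le1$, $\eta T\ge1$ and any $\varsigma\ge0$. For any $k$-contraction,
$$|\Delta_\tau|\le\underbrace{\frac{8\eta T}n}_{\text{Task sampling}}+\underbrace{\frac{16\eta^3T}{\lambda^2}}_{\text{Sparsification}}.\tag{4}$$
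For random-$k$ with $\eta\le\lambda/8$, one has $|\Delta_\tau|\le7\eta T/n$.

*Proof:* See Appendix B.

**Corollary IV.1 (Tightness).** In the setting of Theorem IV.1, let $\alpha=0$, $\eta\le1$ and $\eta^3T\le\lambda^2$. The supremum of $|\Delta_\tau|$ for top-$k$, over all instances satisfying Assumption 1, is
$$\Theta\Big(\frac{\eta T}n+\frac{\eta^3T}{\lambda^2}\Big).$$

*Proof:* See Appendix D.

Up to constants, top-$k$ is thus the worst $k$-contraction for generalization. Its penalty is the *ratio* of the sparsification term to the initialization term in (2). For $\eta=T^{-1/2}$, sparsification contributes order $\lambda^{-2}T^{-1}$ to the convergence bound, but order $\lambda^{-2}T^{-1/2}$ to the generalization error.

## V. Convergence-Generalization Trade-Off

Call $T$ *sufficient for accuracy $\epsilon$* if some learning rate gives $\mathcal E_T\le\epsilon$ and $|\Delta_\tau|\le\epsilon$ on all instances satisfying Assumptions 1 and 2.

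**Theorem V.1 (Number of Rounds).** Let $\alpha=\varsigma=0$, let $\epsilon$ be below a small absolute constant, and let $n\ge128/\epsilon^2$. Let $k$ be a multiple of $k_0$ and $\lambda\le1/16$. The least sufficient $T$ is
$$\Theta(\lambda^{-1}\epsilon^{-2})\ \text{ for top-}k,\qquad O(\lambda^{-1}\epsilon^{-3/2})\ \text{ for random-}k.$$
If only $\mathcal E_T\le\epsilon$ is required, $O(\lambda^{-1}\epsilon^{-3/2})$ rounds suffice for both.

*Proof:* See Appendix D.

## VI. Conclusion and Discussion

Channel noise may regularize training, but greedy sparsification can make a well-behaved convex problem overfit. Its worst-case cost is of order $\eta^3T/\lambda^2$, and the contraction property does not distinguish it from random selection, which avoids that cost.

The results have some limits. The lower bound holds for every $\alpha\in[0,1]$, but tightness is established only for $\alpha=0$, because fine-tuning need not preserve convexity. We have not optimized $c$ or quantified $\varsigma_0$, so the near-linear dimension is guaranteed only at high SNR. The construction is a worst case and makes no prediction about typical data. Fading, partial participation and multiple local steps remain open.

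## Appendix

### A. Important Lemmas

Write $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$ and $\bar m^{(t)}=\frac1n\sum_im_i^{(t)}$. By (1), the *virtual iterate* $\hat\theta^{(t)}=\theta^{(t)}-\bar m^{(t)}$ of [5] satisfies
$$\hat\theta^{(t)}=\hat\theta^{(t-1)}-\eta\nabla\hat F(\theta^{(t-1)})-\xi^{(t)}.\tag{5}$$

**Lemma A.1 (Memory [5], [6]).** If the gradients used by device $i$ up to round $t$ have norm at most $B$, then $\|m_i^{(t)}\|_{L^2}$ and $\|g_i^{(t)}\|_{L^2}$ are at most $2\eta B/\lambda$. For top-$k$ the bounds hold pathwise.

*Proof:* Each round adds at most $\eta B$ to the norm, and compression leaves at most a fraction $\sqrt{1-\lambda}\le1-\lambda/2$ of it. So the input to the compressor has norm at most $2\eta B/\lambda$. Both vectors consist of entries of that input. ∎

**Lemma A.2 (Convex Extension).** Let $f$ be convex and $C^3$ on the ball of radius $3r$ about the origin, with $\|\nabla^jf\|\le Ar^{2-j}$ in operator norm for $j=0,\dots,3$. Then there is a convex $C^3$ function $\tilde f$ on the whole space such that:

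- $\tilde f=f$ on the ball of radius $r$;
- $\|\nabla^j\tilde f\|=O(Ar^{2-j})$ for $j=1,2,3$, with dimension-free constants;
- $|\tilde f-B_{A,r}|\le Ar^2$, where $B_{A,r}\ge0$ vanishes at $0$ and does not depend on $f$.

*Proof:* Rescale to $A=r=1$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Let $\psi$ be smooth and convex, zero on $[0,1]$ and affine on $[4,\infty)$, with $\psi',\psi''\ge1$ on $[2,3]$. Put
$$\tilde f(x)=\chi(\|x\|)f(x)+K\psi(\|x\|).$$
Outside the shell $2\le\|x\|\le3$, both summands have positive semidefinite Hessians. On the shell, the first Hessian has norm $O(1)$ and the second is at least $(K/3)I$. A large absolute $K$ gives the claim. ∎

For $S\subseteq[2n]$, let $b_1(S)\in\{\pm1\}^{k_0}$ equal $-1$ on $[2n]\setminus S$ and $+1$ elsewhere.

**Lemma A.3 (Comparator Encoder).** For each $\zeta\in(0,1)$ there are an even integer $k_0$, with $4n\le k_0=O_\zeta(n\log^2n)$, and matrices $W_2,W_3,W_4\in\mathbb R^{k_0\times k_0}$ with the following property. For every $S$, the vectors
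$$b_2=\operatorname{sign}(W_2b_1),\qquad b_3=\operatorname{sign}(W_3b_2),\qquad b_4=W_4b_3$$
lie in $\{\pm1\}^{k_0}$, and no argument of a sign is zero. Moreover $b_4=\sqrt{k_0/2}\,(e,u_S)$, where $e$ is the normalized all-ones vector of $\mathbb R^{k_0/2}$ and the unit vectors $u_S$ satisfy $\langle u_S,u_{S'}\rangle\le\zeta$ for $S\ne S'$.

*Proof:* We first build a two-stage linear code on $N=2n$ bits, following [15].

For $j=0,\dots,\lfloor\log_2N\rfloor$, draw a family of $\lceil K2^j\log N\rceil$ parity checks. Each check contains each input independently with probability $2^{-j-1}$. On an input of weight in $[2^j,2^{j+1})$, such a check is odd with probability at least $(1-\exp(-1))/2>0.3$. There are at most $(N+1)^{2^{j+1}}$ such inputs. For large $K$, Hoeffding's and Markov's inequalities give a choice with total fan-in $O(N\log^2N)$ in which every nonzero input makes at least a quarter of some family odd.

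Each output bit is the modulo-two sum of $B$ independent draws from every family. A draw is, with equal probability, zero or a uniformly chosen check. For a fixed nonzero input,
$$\mathbb E(-1)^{\text{output}}\le(3/4)^B\le\zeta/2$$
for a suitable $B=O_\zeta(1)$. Take $N'=\lceil8N/\zeta^2\rceil$ independent outputs. Their average sign exceeds $\zeta$ with probability at most $\exp(-N)<2^{-N}$, so one choice works for all nonzero inputs. By linearity, distinct normalized $\pm1$ codewords have inner product at most $\zeta$.

The parity of $f$ bits with sum $\Sigma$ is an affine function of the signs of $\Sigma-j+\frac12$, $j\in[f]$. Let $b_2$ list these signs for the first stage and $b_3$ for the second. Pad both with entries $+1$, which makes affine maps linear. Take $k_0$ to be the least multiple of $2N'$ exceeding both list lengths, and obtain $u_S$ by repeating and normalizing the codeword of $S$. ∎

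### B. Proofs of Proposition III.1 and Theorem IV.2

**Convergence.** Smoothness, (5) and $\eta\le1$ give
$$\mathbb E\hat F(\hat\theta^{(t+1)})\le\mathbb E\Big[\hat F(\hat\theta^{(t)})-\tfrac\eta4\|\nabla\hat F(\theta^{(t)})\|^2+\eta\|\bar m^{(t)}\|^2\Big]+\tfrac12d\varsigma^2 .$$
Summing over $t$ and applying Lemma A.1 proves (2).

**Any contraction.** Let $\vartheta^{(t)}$ be the dense iterate driven by the same noise, and put $e_t=\nabla\hat F(\theta^{(t)})-\nabla\hat F(\vartheta^{(t)})$. Co-coercivity gives $\langle\theta^{(t)}-\vartheta^{(t)},e_t\rangle\ge\|e_t\|^2$. Hence one round increases $\|\hat\theta^{(t)}-\vartheta^{(t)}\|^2$ by at most
$$-2\eta\|e_t\|^2+2\eta\|\bar m^{(t)}\|\|e_t\|+\eta^2\|e_t\|^2\le\eta\|\bar m^{(t)}\|^2.$$
Lemma A.1 then yields
$$\mathbb E\|\theta^{(T)}-\vartheta^{(T)}\|^2\le(1+\sqrt{\eta T})^2\,\frac{4\eta^2}{\lambda^2}\le\frac{16\eta^3T}{\lambda^2}.\tag{6}$$

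Write $\vartheta=\vartheta^{(T)}$ and $G=\bar F-\hat F$. Dense gradient steps are non-expansive, so replacing one device moves $\vartheta$ by at most $b=2\eta T/n$. Thus $|\mathbb EG(\vartheta)|\le b$ [4].

A difference of two convex 1-smooth functions is 1-smooth. In the manner of [17], expand
$$\mathbb E\|\nabla G(\vartheta)\|^2=\frac1n\sum_i\mathbb E\big\langle\nabla G(\vartheta),\nabla\bar F(\vartheta)-\nabla L_i(\vartheta)\big\rangle .$$
In term $i$, recompute $G$ and $\vartheta$ with device $i$ replaced by an independent copy, while keeping the displayed $L_i$. The expectation becomes zero. The two factors have norm at most 2, and they change by at most $b+2/n$ and $b$ respectively. Therefore $\mathbb E\|\nabla G(\vartheta)\|^2\le4b+4/n$. Finally,
$$|G(\theta^{(T)})-G(\vartheta)|\le\tfrac12\|\nabla G(\vartheta)\|^2+\|\theta^{(T)}-\vartheta\|^2,$$
and (4) follows from (6).

**Random-$k$.** Couple two runs that differ in device 1, using the same masks and noise. Mark the second run with primes, and define
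$$E_t^2=\frac1n\sum_i\|\nabla L_i(\theta^{(t)})-\nabla L_i(\theta'^{(t)})\|_{L^2}^2,$$
$$N_t=\frac1n\sum_i\|m_i^{(t)}-m_i'^{(t)}\|_{L^2},\qquad D_t=\|\hat\theta^{(t)}-\hat\theta'^{(t)}\|_{L^2}.$$
The masks act linearly and are independent of the past, so
$$N_{t+1}\le(1-\lambda/2)\big(N_t+\eta(E_t+2/n)\big).$$
Thus $(N_t)$ is dominated by the convolution of $(E_t+2/n)$ with a causal kernel of mass at most $2\eta/\lambda\le1/4$. Co-coercivity of each $L_i$ gives
$$D_{t+1}^2\le D_t^2-2\eta E_t^2+2\eta N_tE_t+4\eta D_t/n+\eta^2(E_t+2/n)^2.$$
Sum over an initial range of $t$, using $2N_tE_t\le2N_t^2+E_t^2/2$, $\sum N_t^2\le\frac1{16}\sum(E_t+2/n)^2$ and $\eta\le1/8$. For $D=\max_{t\le T}D_t$ this gives
$$D^2\le4\eta TD/n+2\eta T/n^2,$$
so $D\le4.5\,\eta T/n$. Since $E_t\le D+N_t$, we also have $\max_tN_t\le(D+2/n)/3$. Hence $\|\theta^{(T)}-\theta'^{(T)}\|_{L^2}\le7\eta T/n$. This bounds $|\Delta_\tau|$ because the per-task losses are 1-Lipschitz. ∎

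### C. Proof of Theorem IV.1

We may assume $n\ge4$, since otherwise the zero loss suffices. Until Step 9, let $k=k_0$.

**Step 1: Parameters.** Let $\kappa>0$ be a small absolute constant. The notation $O(\cdot)$ hides absolute constants that do not depend on $\kappa$. Put $\nu=10^{-7}\kappa$ and apply Lemma A.3 with $\zeta=\nu^2/2$.

Let $p=13+2J$, where $J\ge1$ is the largest integer with $(p+1)k\le d$. Then $p\le1/\lambda\le2p$ and $p\le15J$. Define
$$a=\min\Big\{\kappa,\frac1\eta\Big(\frac{\kappa^4}{p^2T}\Big)^{1/3}\Big\},\qquad\delta=\eta ap,\qquad R^2=\frac{\delta^2\eta aT}\kappa .$$
Here $\delta$ will be the amplitude of the oscillation and $R$ the scale of the drift. If $C\ge\kappa^{-2}$, then $\eta aT\ge1$, and so
$$\delta\le\kappa^2,\qquad\delta^2\le\kappa R^2,\qquad R^2=\min\{\kappa^2\eta^3p^2T,\ \kappa^3\}.\tag{7}$$

A last parameter $\varepsilon>0$ is chosen after all the others. We write $o(1)$ for terms that vanish as $\varepsilon\to0$, uniformly over $t\le T$ and over the good event of Step 4.

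**Step 2: Coordinates.** Arrange $p$ blocks of $k$ coordinates into groups. The last column of the table is established in Step 5.

| Group $j$ | Content | Rounds in which it is first sent |
|---|---|---|
| $0$ | one block | $1$ |
| $1,2,3$ | one pair of blocks each | $2j$ and $2j+1$ |
| $4,\dots,9$ | one block each | $j+4$ |
| $10$ | $J$ pairs of blocks | $14,\dots,p$ |

A pair of blocks $(\theta_+,\theta_-)$ defines the *register* $(\theta_+-\theta_-)/\sqrt2\in\mathbb R^k$. Groups 1, 2 and 3 define registers $V_1,V_2,V_3$. Group 10 defines the columns $X_1,\dots,X_J$ of a matrix $X$, which we measure in Frobenius norm. One further block holds two plain registers, $w\in\mathbb R^{2n}$ and $Y\in\mathbb R^{k/2}$.

Let $\omega\in\mathbb R^d$ have entries $(1-\varepsilon j)/\sqrt{pk}$ on group $j$ and zero elsewhere, and put $s=\langle\omega,\theta\rangle$. The vector $\omega$ and the register directions are mutually orthogonal. Let $\Pi$ be the projection onto their span. All losses will depend only on $\Pi\theta$.

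**Step 3: Tasks.** There are four classes of tasks, each of probability $1/4$.

*Carrier tasks* form two classes, indexed by $\sigma=\pm1$. Up to a constant, their per-task loss near the origin will be
$$\tfrac a2(s+\sigma)^2+\varepsilon^2\Psi,\tag{8}$$
where
$$\Psi=\tfrac12\|V_1-n^2T(w,0)+b_0\|^2+\tfrac12\sum_{j=2}^3\|V_j-W_jV_{j-1}\|^2+\tfrac12\sum_{l=1}^J\|\varepsilon X_l+lW_4V_3\|^2 .$$
The vector $b_0$ equals $-1/4$ on $[2n]$ and $1/4$ elsewhere.

To realize (8), write it as $\frac12(\theta-\theta_*)^\top K(\theta-\theta_*)$ plus a nonnegative constant, with $0\preceq K\preceq2aI$. Replace each eigenvalue $x$ of $K$ by a solution $\tilde x\in[x,2x]$ of $\tilde x(1-\alpha\tilde x)^2=x$, and drop the constant. The resulting convex quadratic has per-task loss (8). Its Hessian, and its value and gradient at the origin, are $O(a)$.

*Drift tasks* have the loss
$$h(X,Y)=\frac a2\operatorname{tr}\Big[X^\top\big(I+\mathcal Q(Y)/R\big)^{-1}X\Big],\qquad\mathcal Q(Y)=\begin{pmatrix}0&eY^\top\\Ye^\top&0\end{pmatrix}.$$
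The operator norm of $\mathcal Q(Y)$ is $\|Y\|$. For $\|Y\|<R$, the function $h$ is a sum of matrix fractional functions and is therefore convex [18, Sec. 3.1.7]. By the Neumann series, $\|\nabla^jh\|=O(aR^{2-j})$ for $j\le3$ on the ball of radius $R/2$.

*Label tasks* carry a uniformly random label $z\in[2n]$ and have the loss
$$\frac{w_z}{n\eta T}+\Phi_z(Y),\qquad\Phi_z(Y)=\kappa\nu^2R^2\sum_{S'\not\ni z}\Big(\frac{\langle Y,u_{S'}\rangle}R-\nu\Big)_+^4 .$$
If $m$ summands are nonzero at a point with $\|Y\|\le R$, then $m^2\nu^2\le m+\zeta m^2$, so $m\le2/\nu^2$. Hence $\|\nabla^j\Phi_z\|=O(\kappa R^{2-j})$ there for $j\le3$.

Each loss is the sum of a quadratic or linear function of $\Pi\theta$ and a function of $(X,Y)$, either of which may be zero. Extend these by Lemma A.2, with $r=1$ and $r=R/6$ respectively, using the same $A=O(\kappa)$ for all tasks. For small $\kappa$ the instance is regular. Its per-task losses are 1-Lipschitz, because $0\preceq I-\alpha\nabla^2\ell\preceq I$.

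**Step 4: Good event and induction hypothesis.** Let $\Gamma$ be the sum, over the four classes, of the absolute deviations of their empirical frequencies from $1/4$. Then $\mathbb E\Gamma^2\le3/n$. Put $\varsigma_0^2=\varepsilon^2/(nT\operatorname{rank}\Pi)$. By Markov's inequality, the *good event*
$$\Gamma\le10^{-3},\qquad\max_{t\le T}\|\Pi\xi^{(t)}\|\le\varepsilon$$
has probability $1-O(1/n)$. We work on this event.

Let $n_z$ count the devices with label $z$, and let $S=\{z:n_z>0\}$. Write $b_j=b_j(S)$ and $\tilde u=b_4/\sqrt k=(e,u_S)/\sqrt2$. We show by induction that every iterate satisfies
$$|s|\le\tfrac1{20},\quad\|X\|\le3\delta,\quad\|Y\|\le2\kappa R,\quad\|\Pi\theta\|\le\tfrac12,\quad\max_{S'\ne S}\langle Y,u_{S'}\rangle<\nu R.\tag{9}$$

Assume (9) before time $t$. These iterates and their fine-tuned versions lie in the balls where the extensions change nothing. For $z\in S$, the sum defining $\Phi_z$ omits $S'=S$, so $\Phi_z$ vanishes near these iterates. Label devices therefore have constant 1-sparse gradients and zero memory.

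**Step 5: The transmission order of carrier devices.** Consider a carrier device of sign $\sigma$ and a coordinate in group $j$. The corresponding input to top-$k$ is
$$\sigma\frac{\eta a(1-\varepsilon j)}{\sqrt{pk}}\sum_{t'}|s^{(t'-1)}+\sigma|+\eta\varepsilon^2\sum_{t'}\partial\Psi(\theta^{(t'-1)}).\tag{10}$$
Here $\partial$ is the derivative in that coordinate, and the sums run over the rounds since the coordinate was last sent.

Each term $|s+\sigma|$ lies in $[0.95,1.05]$. For small $\varepsilon$, the magnitudes in (10) are thus ordered first by waiting time, then by group, and last by the $\Psi$ term. Coordinates outside the groups have input $o(1)$ and are never selected. This gives the last column of the table. After round $p$, the $k$ longest-waiting coordinates are those sent $p$ rounds earlier, so the order has period $p$.

It remains to find the order within the paired groups. Put
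$$\gamma_t=\frac{\eta a}{n\sqrt{2pk}}\sum_{i\text{ carrier}}|s^{(t-1)}+\sigma_i|.$$
Any two of these numbers have ratio at most $21/19$.

*Groups $j=1,2,3$.* Only carrier transmissions and noise change $V_j$, so $V_j=o(1)$ before round $2j$. Let
$$I_j=\sum_{t'=0}^{2j-1}\nabla_{V_j}\Psi(\theta^{(t')}).$$
Paired coordinates have opposite $\Psi$ terms in (10). If $I_j$ has no zero entry, then round $2j$ sends exactly one coordinate of each pair, namely the one in the block of sign $\sigma\operatorname{sign}(I_j)$. Its value has sign $\sigma$. Thus *both* carrier classes move $V_j$ in the direction $-\operatorname{sign}(I_j)$. Round $2j+1$ sends the partners. If $\operatorname{sign}(I_j)=b_j$, we obtain
$$V_j^{(2j)}=-(\gamma_1+\dots+\gamma_{2j})b_j+o(1),\qquad V_j^{(t')}=\gamma_{2j+1}b_j+o(1)\quad(2j<t'\le p).\tag{11}$$

Since $w_z^{(1)}=-n_z/(n^2T)+o(1)$, the entries of $I_1$ are $n_z-\frac12+o(1)$ on $[2n]$ and $\frac12+o(1)$ elsewhere. So $\operatorname{sign}(I_1)=b_1$. For $j=1,2$, equation (11) gives
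$$I_{j+1}=(\gamma_1+\dots+\gamma_{2j}-\gamma_{2j+1})W_{j+1}b_j+o(1),$$
whose sign is $b_{j+1}$. Hence (11) holds for all three groups.

*Group 10.* In a round $t'\in[14,p]$, equation (11) shows that the accumulated gradient of $\Psi$ in $X_l$ is
$$\varepsilon\Big[l\big((t'-7)\gamma_7-\gamma_1-\dots-\gamma_6\big)b_4+o(1)\Big].$$
The scalar in parentheses is positive, because $7\cdot19>6\cdot21$. The unsent coordinates are therefore ranked by the score $\pm\sigma l\,b_{4,r}$, where $r$ is the position in the block and $\pm$ is the sign of the block. Each score in $\{\pm1,\dots,\pm J\}$ belongs to exactly $k$ coordinates. Score $l$ is sent in round $14+J-l$, and score $-l$ in round $13+J+l$.

*The memory.* Every entry of a carrier memory accumulates for at most $p$ rounds. So the carriers' contribution to $\bar m$ has norm at most $0.6\delta$. By the order just found, its $X$ register is
$$\tilde u\,(\mu^{(t)})^\top+o(1),\qquad\mu^{(t)}\in\mathbb R^J,\quad\|\mu^{(t)}\|\le\delta.\tag{12}$$
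The entry $\mu_l^{(t)}$ changes only in rounds congruent to $14+J-l$ or $13+J+l$ modulo $p$. After round $p$, each change has magnitude $\sqrt k$ times a sum of $p$ consecutive $\gamma$'s, which is at least $\delta/(4\sqrt p)$.

**Step 6: The drift of $Y$.** Let $Z=(I+\mathcal Q(Y)/R)^{-1}X$. Then
$$\nabla_Xh=aZ,\qquad\nabla_Yh=-\frac a{2R}\mathcal Q^*(ZZ^\top).$$
The adjoint $\mathcal Q^*$ satisfies $\|\mathcal Q^*(ZZ'^\top)\|\le\|Z\|\|Z'\|$ and $\mathcal Q^*(\tilde u\tilde u^\top)=u_S$.

Under (9), the $XX$, $XY$ and $YY$ blocks of $\nabla^2h$ have norms $O(a)$, $O(a\delta/R)$ and $O(a\delta^2/R^2)$. The per-task gradient of a drift device is $(I-\alpha\nabla^2h(\theta))\nabla h(\theta-\alpha\nabla h(\theta))$. Using $a\le\kappa$ and (7), its components are
$$\nabla_XL=aX+O(\kappa a\delta),\qquad\nabla_YL=-\frac a{2R}\mathcal Q^*(XX^\top)+O(\kappa a\delta^2/R).\tag{13}$$
This gradient has norm $O(a\delta)$. By Lemma A.1, the memories of drift devices have norm $O(\delta^2)=O(\kappa^2\delta)$. In particular $\|\bar m\|\le\delta$.

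Let $\beta$ be $\eta a$ times the fraction of drift devices, so that $0<\beta<1$. Use hats for the registers of $\hat\theta$. By (5), (12) and (13),
$$\hat X^{(t)}=(1-\beta)\hat X^{(t-1)}-\beta\big[\tilde u(\mu^{(t-1)})^\top+O(\kappa\delta)\big].$$
Define vectors in $\mathbb R^J$ by
$$\hat x^{(0)}=0,\qquad\hat x^{(t)}=(1-\beta)\hat x^{(t-1)}-\beta\mu^{(t-1)},\qquad x^{(t)}=\hat x^{(t)}+\mu^{(t)}.$$
The weights $\beta(1-\beta)^j$ sum to at most one. Therefore
$$\|\hat x^{(t)}\|\le\delta,\qquad\|x^{(t)}\|\le2\delta,\qquad X^{(t)}=\tilde u(x^{(t)})^\top+O(\kappa\delta).\tag{14}$$
Insert (14) into (13), sum (5), and use $\delta^2\eta aT=\kappa R^2$. This gives
$$Y^{(t)}=y_tu_S+O(\kappa^2R),\qquad y_t=\frac\beta{2R}\sum_{t'<t}\|x^{(t')}\|^2\in[0,\kappa R].\tag{15}$$
For small $\kappa$, equations (14) and (15) give the three conditions of (9) on $X$ and $Y$. In particular, for $S'\ne S$,
$$\langle Y^{(t)},u_{S'}\rangle\le\zeta\kappa R+O(\kappa^2R)<\nu R.$$

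Next, let $\pi$ be the fraction of carrier devices, and put $\bar\sigma=\frac1n\sum_{i\text{ carrier}}\sigma_i$, so that $|\bar\sigma|\le\Gamma$. By (5), the quantity $\hat s=\langle\omega,\hat\theta\rangle$ satisfies
$$\hat s^{(t)}=\hat s^{(t-1)}-\eta a\|\omega\|^2\big(\pi s^{(t-1)}+\bar\sigma\big)+o(1).$$
Since $|s-\hat s|\le\delta$, the same averaging argument gives $|s^{(t)}|\le3\Gamma+3\delta\le1/20$. Also $\|(V_1,V_2,V_3)\|\le\delta+o(1)$ and $\|w\|\le1/n+o(1)$. Hence
$$\|\Pi\theta^{(t)}\|\le4\Gamma+1/n+O(R)\le1/2,\tag{16}$$
which closes the induction.

**Step 7: The drift is large.** Fix a window $\{jp,\dots,jp+p-1\}$ with $j\ge1$. The entry $\mu_l$ is constant on its first $14+J-l$ times and on the next $2l-1$ times. The two values differ by at least $\delta/(4\sqrt p)$. So for every fixed $x\in\mathbb R^J$,
$$\sum_{t\in\text{window}}\|\mu^{(t)}+x\|^2\ge\frac{\delta^2}{32p}\sum_{l=1}^J\min\{l,J+1-l\}\ge\frac{J^2\delta^2}{128p}\ge\frac{p\delta^2}{28800}.$$
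Within the window, $\hat x^{(t)}$ moves by at most $2\beta p\delta\le2\kappa^2\delta$. The window therefore contributes at least $p\delta^2/30000$ to $\sum_t\|x^{(t)}\|^2$.

There are at least $T/(2p)$ such windows before time $T$, and $\beta\ge0.249\,\eta a$. Thus $y_T\ge2\cdot10^{-6}\kappa R$, and (15) gives
$$\langle Y^{(T)},u_S\rangle\ge3\nu R.\tag{17}$$

**Step 8: The meta-generalization error.** Let $\iota$ range over the finitely many tasks, with probabilities $q_\iota$, empirical frequencies $\hat q_\iota$ and per-task losses $L_\iota$. Since $\mathbb E\hat q_\iota=q_\iota$,
$$\Delta_\tau=\mathbb E\sum_\iota(q_\iota-\hat q_\iota)\big(L_\iota(\theta^{(T)})-L_\iota(0)\big).\tag{18}$$
By regularity the sum is always $O(1)$, so the complement of the good event contributes $O(1/n)$. On the good event the contributions are as follows.

- Carrier and drift tasks contribute $O(\Gamma(R+\Gamma+1/n))$ in absolute value, by (16).
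- The linear parts of the label tasks contribute $O(1/n)$.
- The terms $\Phi_z$ with $z\in S$ contribute zero.
- For $z\notin S$, exactly the summand $S'=S$ of $\Phi_z$ is active. Fine-tuning moves $Y$ by at most $4\kappa\nu^2R\le\nu R$. By (17), the value of $\Phi_z$ after fine-tuning is at least $\kappa\nu^6R^2$.

At least $n$ labels lie outside $S$. Each has probability $1/(8n)$ and empirical frequency zero. Therefore
$$\Delta_\tau\ge\frac{\kappa\nu^6R^2}8-O\Big(\frac R{\sqrt n}+\frac1n\Big)\ge\frac{\kappa\nu^6R^2}{16}-\frac Cn .$$
Together with (7) and $p\ge1/(2\lambda)$, this proves (3).

For the dense protocol all memories vanish. The per-task gradient of a drift device is $O(a\|X\|)$, so by induction $V_1,V_2,V_3,X,Y$ all stay $o(1)$ on the good event. Moreover $|s|\le3\Gamma+o(1)$ and $\|w\|\le1/n+o(1)$. Every $\Phi_z$ vanishes, and (18) gives $|\Delta_\tau|=O(1/n)$.

**Step 9: General $k$.** For $k=jk_0$, embed the construction by the isometry $U$ that repeats each coordinate $j$ times and divides by $\sqrt j$. Use the losses $\ell(U^\top\theta;z)$.

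For carrier devices, top-$k$ commutes with $U$, because the selected magnitudes strictly exceed all others. Label devices again transmit their whole gradients. For drift devices we used only Lemma A.1 and the fact that they transmit nothing on the coordinates of $V_1,V_2,V_3,w$. Finally, $U^\top\xi^{(t)}$ has covariance $\varsigma^2I$. The argument therefore applies to $U^\top\theta^{(t)}$ with the same $\varepsilon$ and $\varsigma_0$. ∎

### D. Proofs of Corollary IV.1 and Theorem V.1

**Corollary IV.1.** The upper bound is (4). For the loss $\ell(\theta;z)=z\theta_1$, with one uniform sign $z$ per device, gradients are 1-sparse and $\Delta_\tau=\eta T/n\ge1/n$. Combining this instance with (3) gives the lower bound. ∎

**Theorem V.1.** For sufficiency, take $\eta=8/(\epsilon T)$. If $\lambda T\ge46\epsilon^{-3/2}$, then $\eta\le\lambda/8$ and (2) gives $\mathcal E_T\le\epsilon$. Theorem IV.2 then gives $|\Delta_\tau|\le\epsilon$ for random-$k$. It gives the same for top-$k$ once $\lambda T\ge128\epsilon^{-2}$.

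Conversely, suppose that $(\eta,T)$ achieves accuracy $\epsilon$ with top-$k$.

First, give every device the loss $(1+\|\theta-\mathbf 1/\sqrt d\|^2)^{1/2}$. All devices send the same coordinates. For $t\le1/(2\lambda)$, at least half of the coordinates have not moved, so $\|\nabla\hat F(\theta^{(t)})\|^2\ge1/3$. Hence $\lambda T\ge1/(6\epsilon)$.

Second, give every device a convex function of $\theta_1$ that has slope $-\sqrt{2\epsilon}$ for $\theta_1\le1/\sqrt{8\epsilon}$ and then flattens with unit curvature. If $\eta T\le1/(4\epsilon)$, then $\mathcal E_T=2\epsilon$. Hence $\eta T>1/(4\epsilon)$.

For small $\epsilon$, Theorem IV.1 now applies and yields
$$\epsilon\ge c\min\big\{1,(4\epsilon)^{-3}(\lambda T)^{-2}\big\}-C\epsilon^2/128 .$$
This forces $\lambda T=\Omega(\epsilon^{-2})$. ∎
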